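\documentclass[a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cost}{cost}
\newcommand{\sigp}{\Sigma^{\mathrm P}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Aff}{\mathcal{G}}

\begin{document}

\title{On the Complexity of Robust Bilevel Optimization With Few Uncertain Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Bilevel optimization with a linear follower is known to become
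  $\sigp$-hard under interval uncertainty in the follower's objective.
  We show that one uncertain coefficient suffices. The robust problem
  is then $\sigp$-complete even if the leader only sets one capacity in
  a planar flow network and the certain bilevel problem is solvable in
  polynomial time. We also classify all fixed uncertainty sets. Such a
  set yields a $\sigp$-hard problem, under nonuniform reductions,
  exactly if its number of sign patterns grows fast enough, where
  necessity relies on a circuit lower bound assumption.
\end{abstract}

\section{Introduction}

The leader in a bilevel optimization problem has to predict how the
follower will react to her decision, and for this she needs to know his
objective function. If she only knows a set of possible objectives,
\emph{robust optimization} suggests judging each decision by the worst
reaction it may provoke; see~\cite{survey} for a survey. Without
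uncertainty, linear bilevel problems are NP-hard~\cite{jeroslow} and
belong to NP~\cite{buchheim}. Buchheim, Henke, and
Hommelsheim~\cite{bhh} proved that, for a binary leader, an explicit
list of scenarios keeps the problem in NP, whereas intervals for the
coefficients can make it $\sigp$-hard. In this paper, we determine how
much uncertainty is needed for this jump.

We use the model of~\cite{bhh}. The leader chooses $x\in X$, where
$X=\{0,1\}^p$ unless stated otherwise. The follower then solves
\begin{equation}\label{F}\tag{F}
  \max_{y\in Y(x)}~c^\top y\,,\qquad
  Y(x)=\{y\in\R^n\mid Ay\le Bx+b\}\,.
\end{equation}
All input data are rational, and $Y(x)$ is a non-empty polytope for each
$x\in X$. The leader receives $d^\top y$. We write $\val(x,c)$ for the
largest value of $d^\top y$ over the optimal solutions of~\eqref{F} in
the \emph{optimistic} setting, and for the smallest one in the
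\emph{pessimistic} setting. The certain bilevel problem is
\begin{equation}\label{P}\tag{P}
  \max_{x\in X}~\val(x,c)\,.
\end{equation}
For an uncertainty set $\U\subseteq\R^n$, its robust counterpart is
\begin{equation}\label{R}\tag{R}
  \max_{x\in X}~\min_{c\in\U}~\val(x,c)\,,
\end{equation}
and evaluating a given $x$ means solving the adversary's problem
\begin{equation}\label{A}\tag{A}
  \min_{c\in\U}~\val(x,c)\,.
\end{equation}
This minimum is always attained, as $Y(x)$ has finitely many faces.
Given a threshold~$\alpha$, the decision version of~\eqref{R} asks for
some $x$ of value at least~$\alpha$, and that of~\eqref{A} for some $c$
of value below~$\alpha$. Our theorems cover both the optimistic and the
pessimistic setting.

The main theorem of~\cite{bhh} states that \eqref{R} can be $\sigp$-hard
and \eqref{A} NP-hard if $\U$ is a box. The reduction uses one uncertain
coefficient for each universally quantified variable of a Boolean
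formula, and its certain problem~\eqref{P} is NP-hard already. We show
in Section~\ref{sec:interval} that neither feature is needed:
\eqref{R} is $\sigp$-complete with a \emph{single} uncertain
coefficient, on instances for which \eqref{P} is \emph{tractable}. One
interval can thus raise the complexity by two levels of the polynomial
hierarchy. The result persists if the leader has just one continuous
variable. In addition, one may require either that \eqref{F} is a flow
problem in a planar network of treewidth three, or that all data belong
to $\{-1,0,1\}$. The latter version shows that the convex hull of two
scenarios leads to $\sigp$-hardness, while the corresponding result
in~\cite{bhh} needs an unbounded number of scenarios.

Since the dimension of the uncertainty does not have to grow, one can
fix an arbitrary set $V\subseteq\R^r$ and ask for the complexity
of~\eqref{R} when $r$ coefficients range over $V$ and all others are
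certain. In Section~\ref{sec:general}, we answer this question in terms
of the sign patterns that affine functions with $\ell$-bit coefficients
produce on~$V$. If there are at least $2^{\ell^\varepsilon}$ relevant
patterns, the problem is $\sigp$-hard under nonuniform reductions. The
converse holds if $\sigp$ requires large nondeterministic circuits.
Convexity and connectedness turn out to be inessential, and even some
countable subsets of $[0,1]$ are hard.

The work closest to our construction is that of Disser and
Skutella~\cite{ds}. Building on the networks of Zadeh~\cite{zadeh}, they
show that it is NP-hard to decide whether a parametric minimum cost flow
ever uses a given arc. This essentially gives the NP-hardness
of~\eqref{A} for one parameter, so our contribution concerns the
problem~\eqref{R}. From~\cite{ds}, we take the idea of comparing two
nested networks whose data differ by the numbers of a subset sum
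instance. We encode these numbers in flow values instead of costs, which
lets the leader shift one network against the other. Sugishita and
Carvalho~\cite{sc} show that certain bilevel linear programs are
NP-complete with one leader's variable. Robust bilevel problems with
continuous knapsack and selection followers are studied
in~\cite{knapsack,selection}. For recent $\sigp$-completeness results in
other robust and bilevel models, see~\cite{aussel,gw,poss}.

\section{Interval uncertainty}\label{sec:interval}

In this section, $\U$ is a box with rational bounds. We reduce from the
following problem, which is $\sigp$-complete by a result of Eggermont
and Woeginger~\cite{ew}; see also~\cite{cclw}.

\medskip

(Subset Sum Interval) Given positive integers $q_1,\dots,q_k$, $S_0$,
and $p\le k$, decide whether there is an integer $S$ with
$S_0\le S<S_0+2^p$ such that $q^\top z\ne S$ for all $z\in\{0,1\}^k$.

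\begin{theorem}\label{thm:main}
  Let $X=\{0,1\}^p$ or $X=[0,1]$. Under interval uncertainty, \eqref{R}
  is $\sigp$-complete and \eqref{A} is NP-complete, even on a class of
  instances with all of the following properties:
  \begin{enumerate}
  \item[(i)] only one coefficient is uncertain, namely
    $\U=[0,1]\times\{\bar c\}$;
  \item[(ii)] \eqref{F} is a minimum cost circulation problem, with
    lower and upper bounds, in a planar network of treewidth three;
  \item[(iii)] the leader only affects the upper bound of one arc;
  \item[(iv)] \eqref{P} is solvable in polynomial time for every
    rational value of the uncertain coefficient.
  \end{enumerate}
\end{theorem}

We prepare the proof by two lemmas. The first one settles membership,
using certificates similar to those in~\cite{buchheim}.

\begin{lemma}\label{lem:member}
  Under interval uncertainty, \eqref{A} belongs to NP, and \eqref{R}
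  belongs to $\sigp$ for $X=\{0,1\}^p$ and for $X=[0,1]$.
\end{lemma}

\begin{proof}
  For a set $I$ of rows of $A$, let $Y_I(x)$ be the face of $Y(x)$ on
  which these rows are tight. Call $I$ admissible if
  $A_I^\top\lambda\in\U$ for some strictly positive vector~$\lambda$. By
  complementary slackness, the optimal sets of~\eqref{F} for $c\in\U$
  are exactly the non-empty faces $Y_I(x)$ with admissible~$I$. Hence a
  certificate for~\eqref{A} is an admissible $I$ such that $Y_I(x)$ is
  non-empty and the maximum, respectively minimum, of $d^\top y$ over it
  is below~$\alpha$. It can be checked by linear programming. This also
  proves the claim for~\eqref{R} with $X=\{0,1\}^p$.

  For $X=[0,1]$, each set $\{(x,d^\top y)\mid x\in X,\ y\in Y_I(x)\}$ is
  a polygon, possibly degenerate, whose vertices have polynomial
  encoding length. The points $x$ for which $I$ is a certificate thus
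  form at most two intervals, with endpoints of polynomial length.
  Collect these endpoints over all~$I$, together with $0$ and~$1$. If
  some $x$ has no certificate, then neither does one of the collected
  points or the midpoint of two of them. It therefore suffices to guess
  an $x$ of polynomial length.
\end{proof}

The second lemma provides a small network that computes the distance to
an exponentially large set. Let $\beta_1,\dots,\beta_k$ be positive
integers with $\beta_i>\beta_1+\dots+\beta_{i-1}$ for all~$i$, and let
$C\ge\beta_k$. The network $G(\beta)$ has nodes $u_i,w_i$ for
$i=0,\dots,k+1$. For $i=0,\dots,k$, its $i$-th layer consists of
\begin{itemize}
\item the arcs $(u_{i+1},u_i)$ and $(w_{i+1},u_i)$, of cost $2^i$,
\item the arcs $(w_i,u_{i+1})$, $(w_i,w_{i+1})$, and $(u_i,w_i)$, of
  cost $0$;
\end{itemize}
see Figure~\ref{fig}. For $i\ge1$, the flow on $(u_i,w_i)$ is fixed
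to~$\beta_i$. All other arcs have bounds $0$ and~$C$. We call
$(u_0,w_0)$ the \emph{output arc}. A flow of value~$f$, which may be
negative, sends $f$ units from $u_{k+1}$ to~$w_{k+1}$. Finally, define
\begin{align*}
  W(\beta)&=\Big\{\sum_{m=1}^k\epsilon_m\beta_m \Bigm|
    \epsilon\in\{-1,1\}^k\Big\}\,,\\
  K(\beta)&=\Big\{\sum_{m=i+1}^k\epsilon_m\beta_m \Bigm|
    0\le i\le k,\ \epsilon\in\{-1,1\}^k\Big\}\,.
\end{align*}

\begin{figure}
  \centering
  \begin{tikzpicture}[>=stealth]
    \node (a) at (0,0) {$u_{i+1}$};
    \node (b) at (5,0) {$w_{i+1}$};
    \node (u) at (2.5,1.5) {$u_i$};
    \node (w) at (2.5,-1.5) {$w_i$};
    \draw[->,very thick] (a) -- (u);
    \draw[->,very thick] (b) -- (u);
    \draw[->] (w) -- (a);
    \draw[->] (w) -- (b);
    \draw[->] (u) to[bend right=20] node[left] {$\beta_i$} (w);
    \draw[dashed] (u) to[bend left=20] (w);

    \node (o1) at (7,0.3) {$o_1$};
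    \node (o2) at (9.8,0.3) {$o_2$};
    \node (o3) at (12.6,0.3) {$o_3$};
    \node (o4) at (9.8,-1.5) {$o_4$};
    \node[draw] (g1) at (8.4,0.3) {$G(\beta)$};
    \node[draw] (g2) at (11.2,0.3) {$G(\beta')$};
    \draw (o1) -- (g1) -- (o2) -- (g2) -- (o3);
    \draw[->] (o2) to[bend left=60] node[above] {$\sigma\le s$} (o3);
    \draw[->] (o3) -- node[below right] {$f$} (o4);
    \draw[->] (o4) -- node[below left] {$f$} (o1);
  \end{tikzpicture}
  \caption{Left: layer $i\ge1$ of $G(\beta)$. Thick arcs have
    cost~$2^i$, and the dashed line stands for the layers
    $0,\dots,i-1$. Right: the follower's network. The leader
    chooses~$s$, and the profit of the arc $(o_4,o_1)$ is uncertain.}
  \label{fig}
\end{figure}

\begin{lemma}\label{lem:gadget}
  For $|f|\le C$, the network $G(\beta)$ admits a flow of value~$f$. Up
  to a constant not depending on~$f$, the minimum cost of such a flow is
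  $\sum_{\kappa\in K(\beta)}|f-\kappa|$. Every such flow of minimum cost
  sends $\dist(f,W(\beta))$ units over the output arc, and all
  breakpoints of this function of $f$ belong to~$K(\beta)$.
\end{lemma}

\begin{proof}
  Set $\phi_0(f)=\omega_0(f)=|f|$ and
  \[
    \phi_i(f)=2^i|f|+\phi_{i-1}(|f|-\beta_i)\,,\qquad
    \omega_i(f)=\omega_{i-1}(|f|-\beta_i)\,.
  \]
  We first show that the minimum cost is $\phi_k(f)$ and that the output
  is~$\omega_k(f)$.

  Given a flow $y$, let $g_i=y(u_{i+1},u_i)+y(w_{i+1},u_i)$ and
  $f_i=y(u_{i+1},u_i)-y(w_i,u_{i+1})$. The cost of $y$ is
  $\sum_i2^ig_i$, and its output is~$g_0$. Flow conservation for the set
  $\{u_m,w_m\mid m\le i\}$ gives $y(w_i,u_{i+1})+y(w_i,w_{i+1})=g_i$.
  Thus $f_i$ is the difference of two numbers in $[0,g_i]$. Using
  conservation at $u_i$ as well, we obtain
  \[
    f_k=f\,,\qquad g_i\ge|f_i|\quad(i\ge0)\,,\qquad
    f_{i-1}=g_i-\beta_i\quad(i\ge1)\,.
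  \]
  The unique solution of this system with $g_i=|f_i|$ for all $i$ is
  realized by a flow: send $|f_i|$ units over $(u_{i+1},u_i)$ and
  $(w_i,w_{i+1})$ if $f_i\ge0$, and over $(w_{i+1},u_i)$ and
  $(w_i,u_{i+1})$ otherwise. The bounds are respected because
  $|f_{i-1}|\le\max\{|f_i|,\beta_i\}$.

  By induction, $\phi_{i-1}$ is Lipschitz continuous with constant
  $2^i-1$, so that $g\mapsto2^ig+\phi_{i-1}(g-\beta_i)$ is strictly
  increasing. A second induction now yields
  $\sum_{m\le i}2^mg_m\ge\phi_i(f_i)$ for every flow, with equality
  exactly if $g_m=|f_m|$ for all $m\le i$. This proves our first claim.

  Let $W_i$ and $K_i$ be the sets belonging to
  $(\beta_1,\dots,\beta_i)$, with $W_0=K_0=\{0\}$. They are symmetric
  about~$0$ and satisfy
  \[
    W_i=\pm(\beta_i+W_{i-1})\,,\qquad
    K_i=\{0\}\cup\pm(\beta_i+K_{i-1})\,.
  \]
  By the assumption on~$\beta$, all elements of
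  $\beta_i+K_{i-1}\supseteq\beta_i+W_{i-1}$ are positive. It follows
  inductively that $\omega_i=\dist(\cdot,W_i)$, that the breakpoints of
  $\omega_i$ lie in~$K_i$, and that $|K_i|=2^{i+1}-1$. Finally,
  $|f-a|+|f+a|=\big||f|-a\big|+|f|+a$ for $a>0$, and hence
  \[
    \sum_{\kappa\in K_i}|f-\kappa|
    =2^i|f|+\sum_{\kappa\in K_{i-1}}\big||f|-\beta_i-\kappa\big|
    +\text{const}\,.
  \]
  Up to the constant, this is the recursion for~$\phi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Lemma~\ref{lem:member}, it remains to construct hard instances.
  Consider an instance of Subset Sum Interval; for later use, we also
  allow $q_i=0$. The leader's decision represents the number
  \[
    S(x)=S_0+\sum_{i=1}^p2^{i-1}x_i\qquad\text{or}\qquad
    S(x)=S_0+(2^p-1)x\,,
  \]
  for $X=\{0,1\}^p$ or $X=[0,1]$, respectively. Define
  \begin{gather*}
    Q=\sum_{i=1}^kq_i\,,\qquad s=2S(x)-Q\,,\qquad
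    M=4(Q+2S_0+2^{p+1})\,,\\
    \beta_i=2^{i-1}M+q_i\,,\qquad\beta'_i=2^{i-1}M\,,\qquad
    C=2^{k+1}M\,.
  \end{gather*}
  Then $Q$ and $|s|$ are smaller than $M/4$, and Lemma~\ref{lem:gadget}
  applies to $\beta$ and~$\beta'$.

  \medskip\noindent\emph{The network.}
  Take four nodes $o_1,\dots,o_4$, and insert $G(\beta)$ from $o_1$
  to~$o_2$ and $G(\beta')$ from $o_2$ to~$o_3$. Add an arc $(o_2,o_3)$
  whose flow $\sigma$ has to satisfy $-Q\le\sigma\le s$. Close the cycle
  by the arcs $(o_3,o_4)$ and $(o_4,o_1)$, whose common flow $f$ has to
  satisfy $|f|\le2^kM$. The two subnetworks then carry flows of values
  $f$ and $f-\sigma$, which lie in $[-C,C]$. Hence all pairs
  $(f,\sigma)$ within their bounds are feasible. The underlying graph is
  contained in a graph that arises from the cycle $o_1o_2o_3o_4$ by
  repeatedly gluing a complete graph on four nodes onto an edge. This
  operation preserves planarity and treewidth at most three, so (ii) and
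  (iii) hold.

  The leader's objective is the total flow on the two output arcs. The
  follower maximizes
  \begin{equation}\label{eq:obj}
    \tau f+2^{k+1}\sigma-\cost(y)\,,\qquad\tau=\tau_0+\tau_1t\,,
  \end{equation}
  where $\cost(y)$ is the cost incurred in the two subnetworks, $t$ is
  uncertain, and $\tau_0$ and $\tau_1>0$ are rational numbers chosen
  below. After dividing by~$\tau_1$, we can regard $t$ as the profit of
  $(o_4,o_1)$ and $\tau_0/\tau_1$ as the profit of $(o_3,o_4)$. So only
  one coefficient is uncertain.

  \medskip\noindent\emph{The follower's response.}
  The minimum cost in $G(\beta')$ is a function of the flow value with
  Lipschitz constant $|K(\beta')|=2^{k+1}-1$. Every optimal solution
  therefore has $\sigma=s$.

  Each integer $j$ with $|j|<2^k$ has a unique representation
  $j=\sum_{m=i+1}^k\epsilon_m2^{m-1}$ with $0\le i\le k$ and
  signs~$\epsilon_m$, and $j$ is odd exactly if $i=0$. Put
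  $\delta_j=\sum_{m=i+1}^k\epsilon_mq_m$. Then $K(\beta)$ consists of
  the numbers $jM+\delta_j$ and $K(\beta')$ of the numbers~$jM$. The
  sets $W(\beta)$ and $W(\beta')$ correspond to odd~$j$. By
  Lemma~\ref{lem:gadget}, the follower chooses $f\in[-2^kM,2^kM]$ so as
  to minimize the convex function
  \[
    \Psi(f)=\sum_{|j|<2^k}\big(|f-jM-\delta_j|+|f-jM-s|\big)-\tau f\,,
  \]
  and the leader receives
  \[
    D(f)=\dist(f,W(\beta))+\dist(f,s+W(\beta'))\,.
  \]
  The breakpoints of $\Psi$ come in pairs $\{jM+\delta_j,\,jM+s\}$, both
  points being closer than $M/4$ to~$jM$. Counting the breakpoints on
  either side shows that the slope of $\Psi$ is
  \begin{equation}\label{eq:slope}
    4j-2-\tau\ \text{ just left of pair $j$}\,,\qquad
    4j+2-\tau\ \text{ just right of pair $j$}\,.
  \end{equation}

  \medskip\noindent\emph{The robust value.}
  The odd indices are the numbers $j(z)=\sum_m(2z_m-1)2^{m-1}$ for
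  $z\in\{0,1\}^k$, and $\delta_{j(z)}-s=2(q^\top z-S(x))$. By the
  triangle inequality, $D(f)$ is at least the minimum of
  $|(j-j')M+\delta_j-s|$ over all odd $j$ and~$j'$. As
  $|\delta_j-s|<M/2$, this minimum is attained with $j=j'$. Hence
  \begin{equation}\label{eq:lower}
    \val(x,c)\ge2\min_{z\in\{0,1\}^k}|q^\top z-S(x)|
    \qquad\text{for every }\tau\in\R\,.
  \end{equation}
  If $|\tau-4j(z)|\le1$, then by~\eqref{eq:slope} every minimizer of
  $\Psi$ lies between the two points of pair~$j(z)$. One of these points
  belongs to $W(\beta)$ and the other one to $s+W(\beta')$, so that
  \begin{equation}\label{eq:upper}
    \val(x,c)\le2\,|q^\top z-S(x)|
    \qquad\text{if }|\tau-4j(z)|\le1\,.
  \end{equation}
  Both bounds hold for all optimal solutions of the follower, and thus
  in both settings.

  Now let $\tau=2^{k+3}t-2^{k+2}$ with $t\in[0,1]$, which gives~(i). The
  adversary can reach all values $\tau=4j(z)$, and we obtain
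  \[
    \min_{c\in\U}~\val(x,c)=2\min_{z\in\{0,1\}^k}|q^\top z-S(x)|\,.
  \]
  For a yes-instance, the optimal value of~\eqref{R} is at least~$2$.
  For a no-instance, it is $0$ if $X=\{0,1\}^p$ and at most $1$ if
  $X=[0,1]$. So \eqref{R} is $\sigp$-hard. For $x=0$, Problem~\eqref{A}
  decides whether $S_0$ is a subset sum, which is NP-hard.

  \medskip\noindent\emph{The certain problem.}
  Fix a rational~$\tau$. Among the integers in $[-2^k,2^k]$, let $j$ be
  closest to~$\tau/4$. By~\eqref{eq:slope}, all minimizers of $\Psi$ lie
  in
  \[
    J=\big[(j-\tfrac32)M,(j+\tfrac32)M\big]\cap[-2^kM,2^kM]\,,
  \]
  whatever the leader does. Within~$J$, the breakpoints of $\Psi$ and
  $D$ belong to the at most three pairs with indices $i$ such that
  $|i-j|\le1$. The corresponding numbers $\delta_i$ are computable in
  polynomial time, and they divide the range of $s$ into at most four
  closed intervals.

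  While $s$ stays in one of these intervals, the order of the
  breakpoints is fixed, and so are the slopes of $\Psi$ and $D$ between
  consecutive breakpoints. These slopes determine a breakpoint or an
  endpoint of $J$ that minimizes $\Psi$ and, subject to this, maximizes
  or minimizes~$D$. Its position and its value under $D$ are affine
  in~$s$. To solve~\eqref{P}, it thus suffices to evaluate the smallest
  and the largest feasible $s$ in each of the four intervals. This
  proves~(iv).
\end{proof}

For $X=\{0,1\}^p$, all values in this proof are nonnegative, and it is
$\sigp$-hard to decide whether the optimum is positive. Hence no
polynomial-time algorithm, even with an NP oracle, can guarantee any
positive fraction of the optimal value of~\eqref{R}, unless
$\sigp=\mathrm P^{\mathrm{NP}}$.

If we give up the network structure, the large numbers can be removed by
a standard doubling argument; compare~\cite[Remark~2]{sc}.

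\begin{corollary}\label{cor:strong}
  Let $X=\{0,1\}^p$ or $X=[0,1]$. Then \eqref{R} is $\sigp$-complete and
  \eqref{A} is NP-complete even if all entries of $A,B,b,d$ belong to
  $\{-1,0,1\}$, the uncertainty set is the segment
  $[0,1]\times\{1\}\times\{0\}^{n-2}$, and \eqref{P} is solvable in
  polynomial time.
\end{corollary}

\begin{proof}
  In the construction above, add follower's variables $y_1=\tau_1f$ and
  $y_2=\tau_0f+2^{k+1}\sigma-\cost(y)$. Then \eqref{eq:obj} becomes
  $ty_1+y_2$, the vector $d$ is binary, and all constraints have integer
  coefficients. For each variable $\xi$ of either player, and for the
  constant $\xi=1$, introduce follower's variables with $\xi_0=\xi$,
  $\xi_i'=\xi_i$, and $\xi_{i+1}=\xi_i+\xi_i'$, up to the largest bit
  length of a coefficient. Since $\xi_i=2^i\xi$, each term of an old
  constraint can be replaced by a signed sum of distinct
  variables~$\xi_i$. All new variables are affine functions of the old
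  ones, so the leader's value is unchanged for all $x$ and~$t$.
\end{proof}

\begin{remark}
  The network in Theorem~\ref{thm:main} needs both treewidth three and
  large numbers. With one uncertain arc~$e$, Problem~\eqref{A} is
  tractable if the treewidth is at most two or the bounds are integers
  given in unary, so that \eqref{R} with a binary leader is in NP.

  To see this, let $\psi(f)$ be the largest certain profit of a
  circulation with flow $f$ on~$e$. This function is concave and
  piecewise linear, and the follower's optimal set changes only where
  $-t$ is a slope of~$\psi$. Given~$\psi$, it is enough to test these
  values of~$t$, the endpoints of the uncertainty interval, and one
  point between any two consecutive ones. For unary bounds, we can
  compute $\psi$ because its breakpoints are integers. For treewidth
  two, only the block containing $e$ matters. Unless this block consists
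  of $e$ alone, deleting $e$ leaves a series-parallel network whose
  terminals are the ends of~$e$~\cite{duffin}. A series composition adds
  the profit functions, and a parallel composition merges their linear
  pieces by slope. In both cases the number of pieces is at most the sum
  of those of the two parts, so $\psi$ can again be computed in
  polynomial time.
\end{remark}

\section{General uncertainty sets}\label{sec:general}

We now fix any non-empty set $V\subseteq\R^r$. Let R$(V)$ and A$(V)$ be
the decision versions of \eqref{R} and~\eqref{A} with $X=\{0,1\}^p$ and
$\U=V\times\{\bar c\}$. The vector $\bar c$ is part of the input, but
$V$ is not. For the sets commonly used in robust optimization, the
construction of Section~\ref{sec:interval} applies directly.

\begin{corollary}\label{cor:connected}
  If $V$ has a connected subset with more than one point, then
  $\mathrm R(V)$ is $\sigp$-hard and $\mathrm A(V)$ is NP-hard, even
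  under the restrictions (ii)--(iv) of Theorem~\ref{thm:main}. In
  particular, this holds for every infinite set that is convex or
  semialgebraic.
\end{corollary}

\begin{proof}
  The projection of $V$ onto some coordinate contains a rational
  interval of positive length. Use this coordinate as~$t$, and choose
  $\tau_0,\tau_1$ such that the interval is mapped onto
  $[-2^{k+2},2^{k+2}]$. Assign the other coordinates to additional
  parallel arcs with flow fixed to zero. By~\eqref{eq:lower}, values of
  $t$ outside the interval do not help the adversary. The last statement
  follows since convex and semialgebraic sets have finitely many
  connected components.
\end{proof}

To treat arbitrary sets, we count the scenarios that an instance of
bounded size can tell apart. Let $\Aff_\ell$ be the set of affine
functions on $\R^r$ whose coefficients, including the constant term, are
integers of absolute value at most~$2^\ell$. For
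$\Aff\subseteq\Aff_\ell$, the \emph{$\Aff$-pattern} of $v\in\R^r$ is the
vector $(\sgn g(v))_{g\in\Aff}$. A pattern lies \emph{below} another one
if it arises from it by setting some entries to zero. In the optimistic
setting, let $N(V,\Aff)$ be the number of $\Aff$-patterns occurring
on~$V$. In the pessimistic setting, let it be the number of minimal
elements among these patterns. We write $N_V(\ell)=N(V,\Aff_\ell)$ and
call $V$ \emph{rich} if
\[
  N_V(\ell)\ge2^{\ell^\varepsilon}\qquad
  \text{for some $\varepsilon>0$ and all sufficiently large $\ell$.}
\]
The function $N_V$ is nondecreasing, because every counted
$\Aff_\ell$-pattern is the restriction of a counted
$\Aff_{\ell+1}$-pattern.

As $V$ need not have a finite description, we use \emph{nonuniform
reductions}. These are polynomial-time many-one reductions that receive
an advice string of polynomial length depending only on the input
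length. For the converse statement below, we assume the following
nonuniform and quantitative version of $\sigp\ne\mathrm{NP}$.

\medskip

(H) There are $\delta>0$ and a language in $\sigp$ that requires
nondeterministic circuits of size at least $2^{L^\delta}$ for all
sufficiently large input lengths~$L$.

\begin{theorem}\label{thm:class}
  Let $V\subseteq\R^r$ be any non-empty set.
  \begin{enumerate}
  \item[(a)] If $V$ is rich, then $\mathrm R(V)$ is $\sigp$-hard and
    $\mathrm A(V)$ is NP-hard under nonuniform reductions.
  \item[(b)] There is a polynomial $\pi$ such that $\mathrm R(V)$ has
    nondeterministic circuits of size $\pi(L)\,N_V(\pi(L))$ for inputs
    of length at most~$L$. In particular, it belongs to
    $\mathrm{NP/poly}$ if $N_V$ is polynomially bounded.
  \item[(c)] Assuming (H), the problem $\mathrm R(V)$ is $\sigp$-hard
    under nonuniform reductions if and only if $V$ is rich.
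  \end{enumerate}
\end{theorem}

For~(a), we need to extract one parameter from $V$ that takes many
well-separated values. The coordinates themselves may fail to do so,
since $V$ can be concentrated extremely close to an affine subspace. The
next lemma shows that a quotient of two affine functions works. Its
proof uses an observation of Meyer auf der Heide~\cite{madh}: hyperplanes
with bounded integer coefficients that meet a sufficiently small cube
have a common point. All constants may depend on~$V$.

\begin{lemma}\label{lem:quotient}
  Let $V$ be rich. There are $\eta>0$ and a positive integer $\gamma$
  such that the following holds for all sufficiently large $\ell$ and
  $k=\gamma\ell$. There exist affine functions $g,h,a_1,\dots,a_\mu$,
  with $\mu=O(1)$ and integer coefficients of $O(\ell)$ bits, such that
  $h$ is positive on
  \[
    V^*=\begin{cases}
      \{v\in V\mid a_i(v)<0\text{ for all }i\}
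        &\text{in the optimistic setting,}\\
      \{v\in V\mid a_i(v)\le0\text{ for all }i\}
        &\text{in the pessimistic setting,}
    \end{cases}
  \]
  and $\{g(v)/h(v)\mid v\in V^*\}$ meets at least $2^{\ell^\eta}$ of the
  $2^{k+2}$ closed intervals of equal length that subdivide $[-1,1]$.
\end{lemma}

\begin{proof}
  Put $\Lambda=(r+1)!\,2^{(r+1)\ell}$, and choose $\gamma$ such that
  $(r+1)\,(r+1)!\,\Lambda^{r+1}<2^{\gamma\ell}$ for all $\ell\ge1$. Let
  $\theta=N_V(\ell)^{1/(r+2)}$. For large~$\ell$, we have $\theta>2r+3$.
  We maintain sets $V'\subseteq V$ and $\Aff\subseteq\Aff_\ell$ with
  \begin{equation}\label{eq:inv}
    N(V',\Aff)\ge\theta^{e+1}\,,
  \end{equation}
  where $e$ is the rank of~$\Aff$, i.e., the dimension of its linear
  span. Initially, $V'=V$, $\Aff=\Aff_\ell$, and $e=r+1$. Note that
  \eqref{eq:inv} implies $N(V',\Aff)>1$ and hence $e\ge1$.

  Choose a basis $h_1,\dots,h_e\in\Aff$ of the span and write
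  $H(v)=(h_1(v),\dots,h_e(v))$. By Cramer's rule, every $a\in\Aff$ is a
  positive multiple of $\lambda_a^\top H$ for some integer vector
  $\lambda_a$ with $\|\lambda_a\|_\infty\le\Lambda$. Subdivide each
  facet of $[-1,1]^e$ into closed grid cubes of side length $2^{-k-1}$,
  which we call cells; for $e=1$, the cells are the points $\pm1$. For a
  cell~$Z$, let
  \begin{align*}
    V_Z&=\{v\in V'\mid H(v)\ne0,\ H(v)/\|H(v)\|_\infty\in Z\}\,,\\
    \Aff_Z&=\{a\in\Aff\mid\lambda_a^\top z=0\text{ for some }z\in Z\}\,.
  \end{align*}
  The rank of $\Aff_Z$ is smaller than~$e$. Otherwise, $e$ of the
  vectors $\lambda_a$ with $a\in\Aff_Z$ would form the rows of a
  nonsingular integer matrix~$E$. Every $z\in Z$ satisfies
  $\|Ez\|_\infty\le e\Lambda2^{-k-1}$, and the entries of $E^{-1}$ are
  at most $(e-1)!\,\Lambda^{e-1}$ in absolute value. This gives the
  contradiction $1=\|z\|_\infty\le e\cdot e!\,\Lambda^e2^{-k-1}<1$.

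  The functions in $\Aff\setminus\Aff_Z$ have constant sign on~$V_Z$, so
  $N(V_Z,\Aff)=N(V_Z,\Aff_Z)$. Moreover, a pattern that is minimal on
  $V'$ is minimal on every $V_Z$ on which it occurs. In both settings,
  we thus have
  \begin{equation}\label{eq:split}
    N(V',\Aff)\le1+\sum_ZN(V_Z,\Aff_Z)\,,
  \end{equation}
  where the first summand accounts for the zero pattern. If some cell
  satisfies $N(V_Z,\Aff_Z)\ge\theta^e$, we replace $(V',\Aff)$ by
  $(V_Z,\Aff_Z)$ and repeat. This preserves~\eqref{eq:inv} and decreases
  the rank, so it happens at most $r$ times.

  When the process stops, \eqref{eq:inv} and~\eqref{eq:split} show that
  $V_Z\ne\emptyset$ for at least $\theta-1$ cells. At least
  $(\theta-1)/(2r+2)>1$ of them lie in one facet $\{z_i=\epsilon\}$,
  where $\epsilon\in\{-1,1\}$. In particular, $e\ge2$. Each of these
  cells is determined by $e-1\le r$ grid intervals. For some coordinate
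  $j\ne i$, the number of different intervals that occur is therefore at
  least $((\theta-1)/(2r+2))^{1/r}$. For large~$\ell$, this exceeds
  $2^{\ell^\eta}$ with $\eta=\varepsilon/2$. Set $g=h_j$ and
  $h=\epsilon h_i$. On the set
  \[
    V''=\{v\in V'\mid H(v)\ne0,\ |h_m(v)|\le h(v)
    \text{ for }m=1,\dots,e\}\,,
  \]
  the function $h$ is positive and $g/h$ meets all these intervals.

  In the optimistic setting, take $\mu=1$ and $a_1=-h$, so that
  $V''\subseteq V^*$. In the pessimistic setting, $H$ has no zero on
  $V'$ at any stage, since otherwise the zero pattern would be the only
  minimal one, contradicting~\eqref{eq:inv}. The condition $H(v)\ne0$ is
  then redundant. Each replacement just requires $H(v)$ to lie in the
  closed cone generated by a cell, which amounts to at most $2e$ weak
  affine inequalities with integer coefficients of $O(\ell)$ bits. The
  same holds for the step from $V'$ to~$V''$. Taking all these
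  inequalities as $a_i(v)\le0$, we obtain $V^*=V''$.
\end{proof}

The adversary can thus reach many intervals, but we cannot prescribe
which ones. We deal with this by the Sauer--Shelah
lemma~\cite{sauer,shelah}: if a subset of $\{0,1\}^k$ has more than
$\sum_{i<k_0}\binom ki$ elements, then its projection onto some $k_0$
coordinates is all of $\{0,1\}^{k_0}$. The lemma has been used for
nonuniform reductions before, e.g., in~\cite{pss}.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
  For~(a), consider an instance of Subset Sum Interval with $k_0$
  numbers. Apply Lemma~\ref{lem:quotient} with an $\ell$ that is
  polynomial in $k_0$ and large enough to ensure
  $2^{\ell^\eta}>4(k+1)^{k_0}$. Number the intervals from left to right
  as $4\sum_mz_m2^{m-1}+\rho$, with $z\in\{0,1\}^k$ and
  $\rho\in\{0,1,2,3\}$. For some~$\rho$, the set $T$ of all $z$ such
  that $g/h$ meets the interval $(z,\rho)$ on $V^*$ has more than
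  $(k+1)^{k_0}$ elements. By the Sauer--Shelah lemma, $T$ projects onto
  $\{0,1\}^{k_0}$ in some $k_0$ coordinates. These coordinates, the
  numbers $k$ and~$\rho$, and the functions of Lemma~\ref{lem:quotient}
  depend only on~$k_0$. The advice lists them for all $k_0$ up to the
  input length.

  Define $q\in\mathbb Z^k$ by placing the given numbers in the selected
  coordinates and zeros elsewhere. The subset sums do not change, and
  each of them equals $q^\top z$ for some $z\in T$. Build the network of
  Theorem~\ref{thm:main} for~$q$, with $\tau_1=2^{k+2}$ and
  $\tau_0=3-2\rho$. Then $t\mapsto\tau_0+\tau_1t$ maps the interval
  $(z,\rho)$ onto $[4j(z)-1,4j(z)+1]$. Add follower's variables
  $\xi_1,\dots,\xi_\mu\in[0,1]$, each with coefficient $2$ in the
  leader's objective. In scenario $v\in V$, let the follower maximize
  \[
    \big(\tau_0h(v)+\tau_1g(v)\big)f
    +h(v)\big(2^{k+1}\sigma-\cost(y)\big)
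    +\sum_{i=1}^\mu a_i(v)\,\xi_i\,.
  \]
  This expression is affine in~$v$. By introducing a new variable for
  the linear form multiplying each of $v_1,\dots,v_r$, we obtain an
  instance with $\U=V\times\{\bar c\}$.

  If $v\notin V^*$, the follower sets some $\xi_i$ to~$1$; the two
  definitions of $V^*$ match the two ways of breaking ties. Since the
  output flows are nonnegative, the leader then receives at least~$2$.
  If $v\in V^*$, the follower sets all $\xi_i$ to~$0$, and his objective
  on the network is a positive multiple of~\eqref{eq:obj} with
  $t=g(v)/h(v)$. By~\eqref{eq:lower}, the value of $x$ is at least $2$
  if $S(x)$ is not a subset sum. By~\eqref{eq:upper} and the choice
  of~$q$, it is $0$ otherwise. This proves~(a), where we use $x=0$
  for~A$(V)$.

  For~(b), consider instances of length at most~$L$. The vertices of all
  polytopes $Y(x)$ have encoding length polynomial in~$L$. Hence there
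  is an $\ell$, polynomial in~$L$, such that for any two vertices $y,y'$
  a positive multiple of $v\mapsto(v,\bar c)^\top(y-y')$ belongs
  to~$\Aff_\ell$. The optimal set of~\eqref{F} thus depends on $v$ only
  through its $\Aff_\ell$-pattern. If the pattern of $v$ lies below that
  of~$v'$, then every vertex that is optimal for $v'$ is also optimal
  for~$v$. In the pessimistic setting, the adversary can therefore
  restrict himself to minimal patterns.

  Each pattern is a feasible system of linear equations and strict
  inequalities in $r$ variables with coefficients of $O(\ell)$ bits. It
  has a rational solution of length polynomial in~$\ell$, which need not
  lie in~$V$. So $V$ can be replaced by one list of $N_V(\ell)$ rational
  scenarios, simultaneously for all instances of length at most~$L$. The
  circuit contains this list, guesses~$x$, and checks
  $\val(x,c)\ge\alpha$ for each listed scenario by linear programming.

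  For~(c), one direction is~(a). Conversely, if R$(V)$ is $\sigp$-hard,
  then by~(b) the language in~(H) has nondeterministic circuits of size
  $L^aN_V(L^a)$ for some positive integer $a$ and all large~$L$. Hence
  $N_V(L^a)\ge2^{L^\delta}/L^a$ for all large~$L$. As $N_V$ is
  nondecreasing, $V$ is rich with $\varepsilon=\delta/(2a)$.
\end{proof}

\begin{remark}
  The countable set $\{1/i\mid i\ge1\}$ is rich in both settings, since
  its points with $i\le2^\ell$ have distinct minimal patterns. The
  Cantor set is rich for the same reason, using its points with
  denominator $3^m\le2^\ell$. In contrast, $V=\{2^{-i}\mid i\ge1\}$ has
  $N_V(\ell)\le\ell+1$, so that R$(V)$ belongs to NP/poly.
\end{remark}

\begin{remark}
  The two settings can behave differently. Consider the compact set
  \[
    V=\{(0,0)\}\cup\big\{2^{-2^i}(1,1/i)\bigm| i\ge1\big\}\,.
  \]
  The functions $v_1-iv_2$ distinguish the points with $i\le2^\ell$, so
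  $V$ is rich in the optimistic setting. However, the pattern of the
  origin lies below that of every point with $2^i>\ell+1$. Hence the
  optimistic problem is $\sigp$-hard under nonuniform reductions, while
  the pessimistic problem belongs to NP/poly.
\end{remark}

\section{Conclusion}

The $\sigp$-hardness of robust bilevel optimization requires neither
many uncertain coefficients nor a hard certain problem. By
Theorem~\ref{thm:main}, one interval can turn a tractable bilevel flow
problem into a $\sigp$-complete one, and by Lemma~\ref{lem:member} no
larger increase is possible under interval uncertainty.
Corollary~\ref{cor:connected} extends the hardness to every infinite
convex or semialgebraic set, however small its diameter.

Theorem~\ref{thm:class} identifies what separates these sets from
discrete uncertainty, namely the number of relevant scenarios that can
be distinguished with polynomially many bits. This classification is
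nonuniform, and its converse direction depends on~(H). Moreover, the
constants in Lemma~\ref{lem:quotient} depend on the dimension. It
remains open whether a similar criterion describes families of
uncertainty sets whose dimension grows with the input.

\end{document}
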